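\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathtools,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\AP}{\mathcal{AP}}

\begin{document}

\title[A Short Proof for Independent Skew-Diagonals]{A Short Proof of Schubert's Limit Theorems for Random Matrices with Independent Skew-Diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study real symmetric random matrices with independent skew-diagonals whose entries have mean zero, variance one and uniformly bounded moments of each order. Schubert found the almost sure limit of the empirical eigenvalue distribution when the covariances along the skew-diagonals decay and, by a separate argument, when they are constant. We give one short proof for both cases. It only requires that these covariances converge to a constant $c$ in mean absolute value. The limit is then the free convolution of the semi-circle distribution with variance $1-c$ and the limiting Hankel distribution with variance $c$.
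\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a large symmetric matrix with independent, suitably normalized entries follow Wigner's semi-circle law \cite{Wig}. This law tolerates a certain amount of dependence between the entries, see e.g.\ \cite{SSB} and the survey \cite{KK}. It fails when each diagonal or each skew-diagonal is filled with a single random variable. For these random Toeplitz and Hankel matrices, Bryc, Dembo and Jiang \cite{BDJ} found limiting distributions $\gamma_T$ and $\gamma_H$ of unbounded support.

Between the two extremes lie matrices whose (skew-)diagonals are independent of each other but have correlated entries. Friesen and L\"owe \cite{FL1,FL2} treated independent diagonals, and Schubert \cite{Sch} treated independent skew-diagonals. For standardized entries with uniformly bounded moments, she proved that decaying covariances lead to the semi-circle distribution, and that constant covariances lead to a free convolution of a semi-circle distribution with a rescaled $\gamma_H$. The two regimes are analyzed by different combinatorial arguments. The concentration of the moments and the identification of the limit are adapted from \cite{BDJ,FL1,FL2} by reference.

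In this paper we derive both results from one observation. The trace of the $k$-th power of the matrix is a sum over closed walks $p_0,p_1,\ldots,p_k=p_0$, where step $l$ uses the skew-diagonal with number $s_l=p_{l-1}+p_l$. Telescoping gives
\begin{equation}\label{key}
(-1)^jp_j-(-1)^ip_i=\sum_{l=i+1}^{j}(-1)^ls_l,\qquad 0\le i\le j\le k.
\end{equation}
As for Hankel matrices, the walks that matter use each of their skew-diagonals twice, once at an odd and once at an even time. We apply \eqref{key} between two such visits. If the right-hand side cancels in pairs, then both visits use the same matrix entry, which contributes its variance $1$. Otherwise the right-hand side contains a free variable, so the positions of the two entries are spread over the skew-diagonal, and their covariance may be replaced by its typical value $c$.

This argument looks at one pair of steps at a time. It does not distinguish weak from strong correlations, and it uses the covariances only on average. We also prove the concentration estimate, by a rank bound, and identify the limit, by a differentiation. The proof of convergence quotes nothing beyond the classical method of moments. Remark \ref{rem_comparison} compares our proof with \cite{Sch} and lists the ideas taken from earlier work.

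Section \ref{sec_main} contains the model and the theorems. In Section \ref{sec_prelim} we reduce the expected moments to a sum over pair partitions, and in Section \ref{sec_moment} we evaluate this sum. Almost sure convergence and the description of the limit follow in Section \ref{sec_proofs}.

\section{Main Results}\label{sec_main}

Let $a_n(p,q)=a_n(q,p)$, with $1\le p,q\le n$ and $n\in\mathbb N$, be real random variables on a common probability space. We put
\[
X_n\coloneqq\frac1{\sqrt n}\,\bigl(a_n(p,q)\bigr)_{1\le p,q\le n},\qquad
\mu_n\coloneqq\frac1n\sum_{i=1}^n\delta_{\lambda_i(X_n)},
\]
where $\lambda_1(X_n),\ldots,\lambda_n(X_n)$ are the eigenvalues of $X_n$. The standing assumptions are those of \cite{Sch}:
\begin{enumerate}
\item[(A1)] $\E[a_n(p,q)]=0$ and $\E[a_n(p,q)^2]=1$ for all $n,p,q$.
\item[(A2)] $m_k\coloneqq\sup_{n,p,q}\E|a_n(p,q)|^k<\infty$ for every $k\in\mathbb N$.
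\item[(A3)] For each $n$, the skew-diagonals $(a_n(p,q))_{p+q=s}$, $2\le s\le 2n$, are independent.
\end{enumerate}
Our only condition on the covariances is the following.
\begin{enumerate}
\item[(C)] There is a constant $c$ such that, as $n\to\infty$,
\[
\varepsilon_n\coloneqq\frac1{n^3}\sum_{\substack{1\le p,q,p',q'\le n\\ p+q=p'+q'}}
\bigl|\Cov(a_n(p,q),a_n(p',q'))-c\bigr|\longrightarrow0.
\]
\end{enumerate}
The sum has at least $n^3/2$ terms, so $c$ is the limit of the arithmetic mean of these covariances. Each covariance is at most $1$, and by (A3) they add up to the variance of $\sum_{p,q}a_n(p,q)$. Hence $0\le c\le1$.

\begin{remark}\label{rem_conditions}
Each of the two conditions in \cite{Sch} implies (C). Let $p+q=p'+q'$ with $p\le q$ and $p'\le q'$.
\begin{enumerate}
\item[(C1)] This condition requires $|\Cov(a_n(p,q),a_n(p',q'))|=c_n(|p-p'|)$ for a non-negative function $c_n$ with $\sum_{\tau=0}^{n-1}c_n(\tau)=o(n)$. Take $c=0$. Restricting the sum in (C) to the upper triangle loses at most a factor $4$, so $\varepsilon_n\le\frac8n\sum_{\tau=0}^{n-1}c_n(\tau)\to0$.
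\item[(C2)] This condition requires $\Cov(a_n(p,q),a_n(p',q'))=c_n$ whenever $p\ne p'$, with $c_n\to c$. Then $\varepsilon_n\le|c_n-c|+2|1-c|/n\to0$.
\end{enumerate}
\end{remark}

\begin{theorem}\label{thm_conv}
Assume (A1), (A2), (A3) and (C). Then $\mu_n$ converges weakly, almost surely, to a non-random probability measure $\nu_c$ that depends only on $c$.
\end{theorem}

To describe $\nu_c$, we recall \cite[Theorem 1.2]{BDJ}. If $\xi_1,\xi_2,\ldots$ are i.i.d.\ with variance one, then the empirical eigenvalue distribution of $n^{-1/2}(\xi_{p+q-1})_{p,q\le n}$ converges weakly, almost surely, to a universal measure $\gamma_H$, which has unbounded support. For $t\ge0$ let $\gamma_{H,t}$ and $\sigma_t$ be the images under $x\mapsto\sqrt t\,x$ of $\gamma_H$ and of the standard semi-circle distribution $\frac1{2\pi}\sqrt{4-x^2}\,\chi_{[-2,2]}(x)\,dx$, respectively. Free convolution is denoted by $\boxplus$.

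\begin{theorem}\label{thm_limit}
The limit in Theorem \ref{thm_conv} is
\[
\nu_c=\sigma_{1-c}\boxplus\gamma_{H,c}.
\]
In particular, $\nu_0$ is the standard semi-circle distribution. The measure $\nu_c$ is symmetric. For $c>0$ its support is unbounded. For $c<1$ it has a continuous density, which is real-analytic wherever it is positive.
\end{theorem}

\begin{remark}
By Remark \ref{rem_conditions}, these statements contain Theorems 2.2, 2.3 and 2.4 of \cite{Sch}. There the density is called smooth for $0\le c<1$, on the basis of the result of Biane \cite{Bia} that we also use. Since the density for $c=0$ is not differentiable at $\pm2$, we read this word in the sense spelled out in Theorem \ref{thm_limit}. We make no claim about differentiability at zeros of the density.
\end{remark}

\section{Preliminaries, Notation and Combinatorics}\label{sec_prelim}

From now on (A1)--(A3) and (C) are in force. Constants in $O(\cdot)$ depend only on $k$ and on the bounds in (A2).

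A \emph{walk} of length $k\ge0$ is a tuple $P=(p_0,\ldots,p_k)\in\{1,\ldots,n\}^{k+1}$. It is \emph{closed} if $p_k=p_0$. The \emph{label} of step $l$ is $s_l\coloneqq p_{l-1}+p_l$. With $a_n(P)\coloneqq\prod_{l=1}^ka_n(p_{l-1},p_l)$ we have
\begin{equation}\label{trace}
\frac1n\tr X_n^k=\frac1{n^{k/2+1}}\sum_{P\text{ closed}}a_n(P).
\end{equation}
All our counting rests on two evident principles.
\begin{enumerate}
\item[(CP1)] A walk is determined by its labels and its position at any one given time.
\item[(CP2)] A linear system in $d$ unknowns whose coefficient matrix has rank $\rho$ has at most $(2n)^{d-\rho}$ solutions in $\{1,\ldots,2n\}^d$.
\end{enumerate}

\subsection{Alternating pair partitions}
We call a partition of $\{1,\ldots,k\}$ \emph{alternating} if each block consists of one odd and one even number. Let $\AP(k)$ be the set of these partitions. It is empty for odd $k$ and has $(k/2)!$ elements for even $k$. For $k=0$ it consists of the empty partition. A block $\{i,j\}$ with $i<j$ is \emph{crossed} if some other block has exactly one element between $i$ and $j$. The \emph{height} $h(\pi)$ is the number of uncrossed blocks of $\pi$.

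For $\pi\in\AP(k)$ we set
\[
W_n(\pi)\coloneqq\{P\text{ walk of length }k:\ s_i=s_j\text{ for all }\{i,j\}\in\pi\}.
\]
Different blocks may carry the same label. By \eqref{key} with $i=0$ and $j=k$, \emph{every walk in $W_n(\pi)$ is closed}.

The recursion $p_l=s_l-p_{l-1}$ expresses $p_0,\ldots,p_k$ as linear forms, with integer coefficients, in $p_0$ and the $k/2$ labels of the blocks. Let $Q_\pi\subset(0,1]\times(0,2]^{k/2}$ be the convex set on which all these forms take values in $(0,1]$. Then $W_n(\pi)$ is in bijection with the integer points of $nQ_\pi$. By convergence of Riemann sums,
\begin{equation}\label{volume}
\lim_{n\to\infty}\frac{\#W_n(\pi)}{n^{k/2+1}}=\operatorname{vol}(Q_\pi)\eqqcolon p_H(\pi)\le2^{k/2}.
\end{equation}

\subsection{Reduction to alternating pair partitions}
For a walk $P$ and two steps $i,j$ we write
\[
K_{ij}(P)\coloneqq\E[a_n(p_{i-1},p_i)\,a_n(p_{j-1},p_j)]\in[-1,1].
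\]

\begin{lemma}\label{lem_reduction}
For every $k\in\mathbb N$,
\[
\frac1n\E[\tr X_n^k]=\frac1{n^{k/2+1}}\sum_{\pi\in\AP(k)}\ \sum_{P\in W_n(\pi)}\ \prod_{\{i,j\}\in\pi}K_{ij}(P)+O(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Sort the closed walks in \eqref{trace} by the partition $\pi$ of their steps into classes of equal label. H\"older's inequality gives $|\E[a_n(P)]|\le m_k$, so any set of $O(n^{(k+1)/2})$ walks is negligible.

If $\pi$ has a singleton, then $\E[a_n(P)]=0$ by (A1) and (A3). If $\pi$ has $d<k/2$ blocks, then by (CP1) there are at most $n(2n)^d$ walks, which is negligible. Only pair partitions remain. If a block joins two numbers of equal parity, then the closing condition $\sum_l(-1)^ls_l=0$ is a non-trivial equation for the $k/2$ labels. By (CP1) and (CP2) it leaves $O(n^{k/2})$ walks.

For $\pi\in\AP(k)$ the walks in question are those in $W_n(\pi)$ whose blocks carry distinct labels. For them $\E[a_n(P)]=\prod_{\{i,j\}\in\pi}K_{ij}(P)$ by (A3). The other walks in $W_n(\pi)$ number $O(n^{k/2})$ and may be added to the sum.
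\end{proof}

\section{Calculating the Expected $k$-th Moment of $\mu_n$}\label{sec_moment}

The next lemma is the core of the proof.

\begin{lemma}\label{lem_block}
Let $\pi\in\AP(k)$, and let $\{i,j\}$ with $i<j$ be a block of $\pi$.
\begin{enumerate}
\item[(i)] If $\{i,j\}$ is uncrossed, then every $P\in W_n(\pi)$ satisfies $p_{j-1}=p_i$ and $p_j=p_{i-1}$. In particular, $K_{ij}(P)=1$.
\item[(ii)] If $\{i,j\}$ is crossed, then
\[
\sum_{P\in W_n(\pi)}|K_{ij}(P)-c|\le(2n)^{k/2-2}\,n^3\varepsilon_n=o(n^{k/2+1}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
As $i$ and $j-1$ have the same parity, \eqref{key} gives
\begin{equation}\label{between}
(-1)^i(p_{j-1}-p_i)=\sum_{i<l<j}(-1)^ls_l.
\end{equation}

(i) The range of summation is a union of blocks, and the two terms of each block cancel. Thus $p_{j-1}=p_i$, and $s_i=s_j$ yields $p_j=p_{i-1}$. By the symmetry of the matrix, steps $i$ and $j$ use the same random variable.

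(ii) Let $B$ be a block with exactly one element between $i$ and $j$. Its label occurs in \eqref{between} with coefficient $\pm1$. It is therefore determined by $p_i$, $p_{j-1}$ and the labels of the $k/2-2$ blocks other than $B$ and $\{i,j\}$. By (CP1), each value of the quadruple $(p_{i-1},p_i,p_{j-1},p_j)$ is taken by at most $(2n)^{k/2-2}$ walks in $W_n(\pi)$. Since $s_i=s_j$, this quadruple indexes a term of the sum in (C), and that term is $|K_{ij}(P)-c|$.
\end{proof}

\begin{proposition}\label{prop_moments}
For every $k\in\mathbb N$ we have, with $0^0\coloneqq1$,
\begin{equation}\label{moments}
\lim_{n\to\infty}\frac1n\E[\tr X_n^k]=\sum_{\pi\in\AP(k)}p_H(\pi)\,c^{k/2-h(\pi)}\eqqcolon M_k.
\end{equation}
\end{proposition}

\begin{proof}
Let $P\in W_n(\pi)$. The uncrossed blocks have $K_{ij}(P)=1$ by Lemma \ref{lem_block}(i). All the numbers $K_{ij}(P)$ and $c$ lie in $[-1,1]$, so
\[
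\Bigl|\prod_{\{i,j\}\in\pi}K_{ij}(P)-c^{k/2-h(\pi)}\Bigr|\le\sum_{\{i,j\}\in\pi\text{ crossed}}|K_{ij}(P)-c|.
\]
By Lemma \ref{lem_block}(ii), the sum of the right-hand side over $P\in W_n(\pi)$ is $o(n^{k/2+1})$. The claim follows from Lemma \ref{lem_reduction} and \eqref{volume}.
\end{proof}

\section{The Proofs of Theorem \ref{thm_conv} and Theorem \ref{thm_limit}}\label{sec_proofs}

We pass from expectations to almost sure limits with a fourth moment bound.

\begin{lemma}[cf.\ Proposition 4.9 in \cite{BDJ}]\label{lem_conc}
For every $k\in\mathbb N$,
\[
\E\bigl[(\tr X_n^k-\E[\tr X_n^k])^4\bigr]=O(n^2).
\]
\end{lemma}

\begin{proof}
By \eqref{trace}, the left-hand side equals
\[
\frac1{n^{2k}}\sum_{P_1,\ldots,P_4\text{ closed}}\E\Bigl[\prod_{r=1}^4\bigl(a_n(P_r)-\E[a_n(P_r)]\bigr)\Bigr].
\]
Each summand has modulus at most $16m_{4k}$, so it suffices to show that $O(n^{2k+2})$ of them are non-zero. Fix the partition of the $4k$ steps into blocks of equal label, and let $b_1,\ldots,b_d$ be the block sizes. By (A1) and (A3), we may assume that all sizes are at least $2$ and that each walk shares a block with another walk.

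Once the four starting points are chosen, \eqref{key} turns the closedness of the walks into four linear equations for the $d$ labels. The coefficient matrix has a row for each walk and a column for each block. Its entry is the sum of $(-1)^l$ over the steps $l$ of that walk which lie in that block. Let $\rho$ be its rank. By (CP1) and (CP2) there are at most $n^4(2n)^{d-\rho}$ quadruples of walks, so we need $d-\rho\le2k-2$.

Choose $\rho$ blocks whose columns span the column space, and call them \emph{basic}. We assign one block to each walk as follows.
\begin{itemize}
\item If the row of the walk is non-zero, take a basic block with a non-zero entry in this row.
\item If the row is zero, take a block shared with another walk. The walk has at least two steps in this block, since the signs cancel.
\end{itemize}
A basic block of size $b$ is assigned to at most $b$ walks. A non-basic block of size $b$ is assigned to at most $b-2$ walks. Indeed, if it is assigned to one walk, then $b\ge3$, and if it is assigned to $u\ge2$ walks, then $b\ge2u\ge u+2$. Summing over the blocks gives
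\[
4\le\sum_{i=1}^d(b_i-2)+2\rho=4k-2d+2\rho,
\]
which is the required inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_conv}]
By Lemma \ref{lem_conc}, the series $\sum_nn^{-4}(\tr X_n^k-\E[\tr X_n^k])^4$ has finite expectation, so its terms tend to zero almost surely. Together with Proposition \ref{prop_moments}, this shows that almost surely $\int x^k\,d\mu_n\to M_k$ for all $k$. As $0\le M_{2k}\le2^kk!$, Carleman's condition $\sum_kM_{2k}^{-1/(2k)}=\infty$ holds. By the method of moments, there is exactly one probability measure $\nu_c$ with moments $M_k$, and $\mu_n\to\nu_c$ weakly, almost surely.
\end{proof}

Hankel matrices built from independent uniform signs satisfy our assumptions with $c=1$. Hence $\nu_1=\gamma_H$, and \eqref{moments} gives
\begin{equation}\label{hankel}
\int x^k\,d\gamma_{H,c}=c^{k/2}\sum_{\pi\in\AP(k)}p_H(\pi).
\end{equation}
To identify $\nu_c$ we use two general facts about free convolution.
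\begin{enumerate}
\item[(F1)] The free cumulants $\kappa_l$ of a probability measure $\mu$ with finite moments of all orders are defined by $\int x^k\,d\mu=\sum_\eta\prod_{B\in\eta}\kappa_{\#B}$, where $\eta$ runs over the non-crossing partitions of $\{1,\ldots,k\}$. The free convolution of two such measures again has finite moments of all orders, and the free cumulants add (\cite{BV} and \cite[Theorem 1.3]{BG}). For $\sigma_t$ one has $\kappa_2=t$ and $\kappa_l=0$ for $l\ne2$.
\item[(F2)] For $t>0$ and any probability measure $\mu$ on $\mathbb R$, the measure $\sigma_t\boxplus\mu$ has a continuous density, which is real-analytic wherever it is positive \cite{Bia}.
\end{enumerate}

\begin{lemma}\label{lem_free}
For $0\le c\le1$, $t\ge0$ and $k\ge0$, the $k$-th moment $G_k(t)$ of $\sigma_t\boxplus\gamma_{H,c}$ equals
\[
F_k(t)\coloneqq\sum_{\pi\in\AP(k)}p_H(\pi)\,c^{k/2-h(\pi)}(c+t)^{h(\pi)}.
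\]
\end{lemma}

\begin{proof}
We have $F_0=G_0=1$, and $F_k(0)=G_k(0)$ by \eqref{hankel}. By induction on $k$, it suffices to show that both sequences of polynomials satisfy
\begin{equation}\label{recursion}
f_k'(t)=\sum_{1\le i<j\le k}f_{j-i-1}(t)\,f_{k-j+i-1}(t).
\end{equation}

In the expansion of $G_k$ given by (F1), only $\kappa_2$ depends on $t$, and its derivative is $1$. Differentiation therefore selects a block $\{i,j\}$ and removes its factor. What remains is an arbitrary non-crossing partition of the $j-i-1$ points between $i$ and $j$, together with an arbitrary one of the $k-j+i-1$ points outside. This is \eqref{recursion}.

Likewise, differentiating $F_k$ selects an uncrossed block $\{i,j\}$ and removes its factor $c+t$. The partitions $\pi\in\AP(k)$ with this uncrossed block correspond bijectively to the pairs of an inner partition $\pi'\in\AP(j-i-1)$ and an outer partition $\pi''\in\AP(k-j+i-1)$. Here $h(\pi)=1+h(\pi')+h(\pi'')$. By Lemma \ref{lem_block}(i), a walk in $W_n(\pi)$ splits into
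\[
(p_i,\ldots,p_{j-1})\in W_n(\pi')\quad\text{and}\quad(p_0,\ldots,p_{i-1},p_{j+1},\ldots,p_k)\in W_n(\pi'').
\]
Conversely, any two such walks give a walk in $W_n(\pi)$ on setting $p_j\coloneqq p_{i-1}$, because the inner walk is closed. Thus $\#W_n(\pi)=\#W_n(\pi')\,\#W_n(\pi'')$, and $p_H(\pi)=p_H(\pi')\,p_H(\pi'')$ by \eqref{volume}. This proves \eqref{recursion} for $F_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_limit}]
We have $M_k=F_k(1-c)$, and $\nu_c$ is determined by its moments. So Lemma \ref{lem_free} gives $\nu_c=\sigma_{1-c}\boxplus\gamma_{H,c}$. For $c=0$ this is $\sigma_1\boxplus\delta_0=\sigma_1$. The odd moments vanish, hence $\nu_c$ is symmetric. By \eqref{moments} and \eqref{hankel} we have $M_{2k}\ge c^k\int x^{2k}\,d\gamma_H$. As $\gamma_H$ has unbounded support, $M_{2k}^{1/(2k)}\to\infty$ for $c>0$, so the support of $\nu_c$ is unbounded as well. The statement about the density is (F2) with $t=1-c$.
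\end{proof}

We close with the relation of this proof to earlier ones.

\begin{remark}\label{rem_comparison}
The results under (C1) and (C2), including the moment formula \eqref{moments}, are due to Schubert \cite{Sch}. Her evaluation of the moments takes four lemmas \cite[Lemmas 4.1--4.4]{Sch}. They involve an induction for non-crossing partitions, a successive deletion of blocks followed by an analysis of a shortest remaining block under (C1), and a classification of walks by their number of repeated entries under (C2). Lemma \ref{lem_block} replaces all four.

The alternating sum \eqref{between} already appears in \cite[Lemma 4.4]{Sch}, where it bounds an exceptional set of walks. For an alternating partition that set is empty, so Lemma \ref{lem_block}(i) is an exact identity, like its counterpart for diagonals in \cite[Lemma 5.5]{FL2}. Part (ii) extends the crossing property of \cite[Lemma 5.4]{FL2} and \cite[Lemma 4.3]{Sch} from two coinciding entries to any two prescribed entries. This extension is what allows a single condition (C).

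The volumes, the height and the use of fourth moments go back to \cite{BDJ}. The role of alternating partitions for Hankel matrices is known from Bose and Sen \cite{BS} and from Liu and Wang \cite{LW}. The latter also take the labels as coordinates and use closedness to bound fourth moments. The rank bound in Lemma \ref{lem_conc} replaces their case distinction.

The link between the height and free convolution with a semi-circle distribution appears in \cite{BDJ,FL2,BB}, building on \cite{BSp}. Splitting at an uncrossed block is used in \cite[Proposition 1]{BB}, and \eqref{recursion} is the moment form of Voiculescu's complex Burgers equation \cite{Voi}. One could also identify $\nu_c$ by applying Theorem \ref{thm_conv} to a weighted sum of independent Wigner and Hankel matrices and quoting their asymptotic freeness \cite{BBGH}. Lemma \ref{lem_free} makes that result unnecessary here.
\end{remark}

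\end{document}
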